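# KANTOROVICH'S ERROR ESTIMATE WITHOUT A LIPSCHITZ CONSTANT FOR NEWTON'S METHOD UNDER A SYMMETRIC MAJORANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method on a Banach space with a convergence structure. The majorant is assumed to be a gradient with respect to an energy form of Dirichlet type, and to have a positive, increasing second derivative. The only restriction on the size of the data is that a supersolution exists after the constant term is divided by some $h\le1$. For $h=1$ the cone is assumed regular. We show that every Newton step for the majorant divides the error in energy by at least $8$. For pointwise nonlinearities, Kantorovich's estimate $2^{1-n}h^{2^n-1}\eta$ holds in the energy norm. For coupled nonlinearities the ratio $1/2$ must be replaced by $2^{-3/4}$. All three ratios are optimal, and none depends on the dimension or the data. As an application, Newton's method for $-\Delta u=\lambda e^u$ on any bounded domain has error $O(2^{-n})$ in $H_0^1$, uniformly up to and including the extremal parameter, even when the extremal solution is unbounded.

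**A.M.S. (MOS) Subject Classification Codes.** 65J15, 65H10, 47H07, 35J61.

**Key Words and Phrases.** Newton's method, convergence structure, order convex operator, Kantorovich estimate, monotone convergence, turning point, extremal solution.

## 1. Introduction

Let $F$ be an operator on a Banach space $X$, normalized so that $F'(0)=I$. We seek a priori error bounds for Newton's method

$$x_0=0,\quad x_{n+1}=x_n+F'(x_n)^*(-F(x_n)),\qquad S^*y:=\sum_{j\ge0}(I-S)^jy. \tag{1}$$

There are two classical theories. If $F'$ has Lipschitz constant $\ell$, $\eta=\|x_1\|$ and $h=2\ell\eta\le1$, then Kantorovich's theorem [8] gives a zero $x^*$ with

$$\|x^*-x_n\|\le2^{1-n}h^{2^n-1}\eta\quad(n\ge0). \tag{2}$$

This bound is useful even if $F'(x^*)$ is singular. However its hypothesis, like later refinements such as [3], is far from necessary for solvability. The monotone theory for order convex operators [14] replaces smallness by the existence of a supersolution, but it has no estimate comparable to (2).

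Meyer [9] brought the two theories together by means of a majorant $M$ on an ordered space, and Argyros [2] refined this approach. Their general theorems assume $M(p)\le p$ and $M'(p)^np\to0$. For Kantorovich's polynomial the second condition fails at $h=1$. Moreover the a priori bound $M^n(p)-M^n(0)$ in [2] is that of successive approximations. This leaves the question whether (2) itself extends to the monotone theory.

We show that it does for *symmetric majorants*. These are gradients with respect to an energy form of Dirichlet type, with a positive and increasing second derivative (Definition 2). We assume that a supersolution exists after the constant term is divided by $h\le1$, and that the cone is regular if $h=1$. The Newton sequence of the majorant, which bounds the errors of (1), then has the following properties.

- Every step, from the first one on, divides the error in energy by at least $8$.
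- If the nonlinearity acts pointwise, (2) holds in the energy norm with the same constants.
- For an arbitrary coupled nonlinearity in this class, (2) holds with $\sqrt8\cdot2^{-3n/4}$ in place of $2^{1-n}$, and the exponent $3/4$ is optimal.

The closest earlier results known to us depend on the problem. The ratio $1/2$ at a simple singular zero [12] is local and asymptotic. The mesh independence principle [1] needs an invertible derivative and a close initial guess. Estimates in energy norms [5], [11] need a Lipschitz or self-concordance constant. For strongly connected positive polynomial systems, Esparza, Kiefer and Luttenberger [6] obtain one bit per step after a threshold that depends on the dimension and the coefficients (see also [13]). They also give nonsymmetric systems in $\mathbf R^k$ that need about $2^{k-1}$ steps per bit.

Section 2 contains the main theorem. In Section 3 we treat matrix equations and elliptic problems, for which monotone convergence is classical [10]. Examples at the end show that neither symmetry nor the growth of the second derivative can simply be omitted.

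## 2. Semilocal Convergence Analysis

Let $V$ be a real Banach lattice with positive cone $C$. The cone is *regular* if increasing order bounded sequences converge in norm, as they do in finite dimensions. We write $L_+(V^j)$ for the bounded $j$-linear operators mapping $C^j$ into $C$, and we order operators by these cones. From the definition in [9], [2] we need only the following.

**Definition 1.** A convergence structure on $X$ is a closed convex cone $E$ with $\{0\}\times C\subseteq E\subseteq X\times C$, such that $\|x\|\le\|r\|_V$ for $(x,r)\in E$. We write $x\prec r$ if $(x,r)\in E$, and set $U(p)=\{x\mid x\prec p\}$. For $S\in L(X)$ and $L\in L_+(V)$, we write $S\prec L$ if $x\prec r$ implies $Sx\prec Lr$.

**Definition 2.** Let $g,p\in C$. An operator

$$M(r)=K(g+N(r)) \tag{3}$$

is a *symmetric majorant* on $[0,p]$ if the following hold:

(4) $V$ carries a bounded symmetric bilinear form $\langle\cdot,\cdot\rangle$ that is nonnegative on $C\times C$;

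(5) $K\in L_+(V)$ maps $V$ into a vector sublattice $W$, which carries an inner product $\mathcal A$ with
$$\mathcal A(Ky,z)=\langle y,z\rangle,\qquad\mathcal A(z^+,z^-)\le0\qquad(y\in V,\ z\in W);$$

(6) $N$ is a $C^2$ operator from an open set containing $[0,p]$ into $V$, with $N(0)=0$ and $N'(0)=0$, and every $N'(r)$ is symmetric for $\langle\cdot,\cdot\rangle$;

(7) $0\le N''(r)\le N''(s)$ whenever $0\le r\le s\le p$.

We call $M$ *pointwise* if $V=L^\infty(\mu)$ for a finite measure $\mu$, $\langle y,z\rangle=\int yz\,d\mu$, and $N''(r)(y,z)=m_ryz$ for some functions $m_r\in V$.

The inequality in (5) is the first Beurling–Deny condition. It holds for the Dirichlet integral and for symmetric matrices with nonpositive off-diagonal entries. We put $\|z\|_{\mathcal A}=\mathcal A(z,z)^{1/2}$.

Throughout this section $M$ is a symmetric majorant, and we assume:

$$K(g/h+N(p))\le p\ \text{ for some }h\in(0,1],\quad\text{and $C$ is regular if }h=1. \tag{8}$$

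Newton's method for $r=M(r)$ reads

$$r_0=0,\quad r_{n+1}=r_n+d_n,\quad d_n=\sum_{j\ge0}M'(r_n)^j(M(r_n)-r_n). \tag{9}$$

**Definition 3.** The *energy* of $r\in W\cap[0,p]$ is

$$J(r)=\tfrac12\mathcal A(r,r)-\langle g,r\rangle-\int_0^1\langle N(tr),r\rangle\,dt.$$

We also set

$$H_r(y,z)=\mathcal A(y,z)-\langle N'(r)y,z\rangle,\qquad T_r[xyz]=\langle N''(r)(x,y),z\rangle. \tag{10}$$

By (5) and (6), the derivatives of $J$ in directions of $W$ are

$$J'(r)z=\mathcal A(r-M(r),z),\qquad J''(r)=H_r,\qquad J'''(r)=-T_r.$$

The form $T_r$ is symmetric in its three arguments, so we may apply it to homogeneous cubic polynomials in elements of $V$. By (7) it is nonnegative on $C^3$ and increases there with $r$.

The first lemma uses the standard arguments of the monotone theory.

**Lemma 1.** *Sequence (9) is well defined and lies in $W\cap[0,p]$. Both $r_n$ and $v_n=M^n(0)$ increase, and they converge in $V$ to the smallest fixed point $r^*$ of $M$ in $[0,p]$. Put $e_n=r^*-r_n$, and let a superscript $\tau$ mean that $g$ is replaced by $\tau g$. Then*

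$$\|e_n\|_{\mathcal A}\le\tau^{-2^n}\|e_n^\tau\|_{\mathcal A}\qquad(1<\tau<1/h). \tag{11}$$

*Proof.* As long as the iterates exist, we have $M(r_n)-r_n=Ky_n$ and $d_n=Kw_n$, where

$$y_0=g,\quad y_{n+1}=\int_0^1(1-s)N''(r_n+sd_n)(d_n,d_n)\,ds,\quad w_n=y_n+N'(r_n)d_n. \tag{12}$$

All these vectors lie in $C$. If $r_n\le q\le p$ and $M(q)\le q$, order convexity gives

$$M(r_n)-r_n+M'(r_n)(q-r_n)\le q-r_n.$$

So the partial sums in (9) are bounded by $q-r_n$. This applies to $q=p$. If $C$ is regular, the series and both sequences therefore converge.

Now let $h<1$. From (7) and $N'(0)=0$ we get

$$N'(\theta r)\le\theta N'(r)\qquad(0\le\theta\le1,\ r\in[0,p]). \tag{13}$$

We claim that $r_n^\tau\in[0,p]$ exists for all $\tau\in(0,1/h)$, and that

$$r_n^\sigma\le\theta r_n^\tau,\quad y_n^\sigma\le\theta^{2^n}y_n^\tau\qquad(0<\sigma<\tau<1/h,\ \theta=\sigma/\tau). \tag{14}$$

This is clear for $n=0$. Assume it for $n$. By (13), the $j$th term of the series for $d_n^\sigma$ is at most $\theta^{j+2^n}$ times the corresponding term for $\tau$, and hence at most $\theta^jp$. So the series converges for every $\sigma<1/h$, and

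$$d_n^\sigma\le\theta^{2^n}d_n^\tau\le\theta^{2^n}p,\qquad w_n^\sigma\le\theta^{2^n}w_n^\tau. \tag{15}$$

Now (7) and (12) give (14) for $n+1$. By (15), each sequence $r_n^\sigma$ converges. In the same way (13) gives $v_{j+1}^\sigma-v_j^\sigma\le\theta^{j+1}(v_{j+1}^\tau-v_j^\tau)\le\theta^{j+1}p$, so $v_j^\sigma$ converges.

In both cases $0\le M(r_n)-r_n\le d_n\to0$. Thus the limits of $r_n$ and $v_n$ are fixed points. They lie below every fixed point in $[0,p]$, so they coincide.

Finally $w_0+\dots+w_n=g+N(r_n)+N'(r_n)d_n$ converges in $V$. Hence

$$\|e_n\|_{\mathcal A}^2=\sum_{i,j\ge n}\langle w_i,Kw_j\rangle,$$

and (11) follows from (15) with $\sigma=1$. □

We now write

$$\mathcal E_n=J(r_n)-J(r^*),\qquad\delta_n=H_{r_n}(d_n,d_n),\qquad Q=H_{r^*},\qquad Q(z)=Q(z,z).$$

Thus $\delta_n$ is the square of the Newton decrement of [11]. Note that $J'(r^*)=0$ and

$$-J'(r_n)z=\langle y_n,z\rangle=H_{r_n}(d_n,z)\qquad(z\in W). \tag{16}$$

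The next lemma is a version of the classical stability of minimal solutions (cf. [4]).

**Lemma 2.** *The point $r^*$ minimizes $J$ on $W\cap[0,r^*]$. If $r\in[0,r^*]$, $z\in W$ and $|z|\le cr^*$ for some $c>0$, then*

$$H_r(z,z)\ge0\quad\text{and}\quad Q(z)\ge4\langle(N'(r^*)-N'(r))z^+,z^-\rangle. \tag{17}$$

*Proof.* Let $q\in W\cap[0,r^*]$ and $q_j=q\vee v_j$. Then $q_{j+1}=q_j+y^+$, where $y=v_{j+1}-q_j$. For $0\le s\le1$,

$$J'(q_j+sy^+)y^+=\mathcal A((s-1)y^++y^-,y^+)-\langle N(q_j+sy^+)-N(v_j),y^+\rangle\le0.$$

Hence $J(q_j)\le J(q)$ for all $j$. We have $q_j\to r^*$ in $V$, and therefore

$$\mathcal A(q_j,q_j)\ge2\langle g+N(r^*),q_j\rangle-\mathcal A(r^*,r^*)\to\mathcal A(r^*,r^*).$$

It follows that $J(r^*)\le J(q)$.

Taking $q=r^*-t|z|$ and letting $t\downarrow0$, we obtain $Q(|z|)\ge0$. Since $H_r(z^+,z^-)\le0$, we get $H_r(z,z)\ge H_r(|z|,|z|)\ge Q(|z|)\ge0$. Also

$$Q(z)=Q(|z|)-4Q(z^+,z^-)\ge4(H_r-Q)(z^+,z^-),$$

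which is the second inequality. □

The following lemma is the main step.

**Lemma 3.** *For all $n\ge0$ we have $\mathcal E_{n+1}\le\frac18\mathcal E_n$.*

*Proof.* Put $d=d_n$ and $b=e_{n+1}$. For $s,t\in[0,1]$ let

$$S_t=T_{r_{n+1}+tb},\qquad R_s=T_{r_{n+1}-sd}.$$

On $C^3$ we have $S_t\ge R_0$, and $R_s$ is nonnegative and nonincreasing in $s$. Unless indicated otherwise, integrals are over $[0,1]$.

Taylor's formula along the broken line from $r^*$ through $r_{n+1}$ to $r_n$ gives

$$\mathcal E_{n+1}=\tfrac12Q(b)+\tfrac12\int t^2S_t[b^3]\,dt, \tag{18}$$

$$\mathcal E_n=\tfrac12Q(b+d)+\tfrac12\int S_t[b(d+tb)^2]\,dt+\tfrac12\int(1-s)^2R_s[d^3]\,ds. \tag{19}$$

We compute $-J'(r_{n+1})z$ once from (12) and (16), and once by expansion at $r^*$. This gives

$$0=\int sR_s[d^2z]\,ds-Q(b,z)-\int tS_t[b^2z]\,dt. \tag{20}$$

Subtract $8$ times (18) from (19), and add (20) with $z=2d-4b$:

$$\begin{aligned}\mathcal E_n-8\mathcal E_{n+1}=\tfrac12Q(d-b)&+\int S_t\big[\tfrac12b(d-tb)^2+4t(1-t)b^3\big]dt\\&+\int R_s\big[\tfrac12(1+s)^2d^3-4sd^2b\big]ds.\end{aligned} \tag{21}$$

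Write $d=m+\xi$ and $b=m+\zeta$, where $m=d\wedge b$, $\xi=(d-b)^+$ and $\zeta=(d-b)^-$ all belong to $C$. By (17) with $r=r_n$,

$$\tfrac12Q(d-b)\ge2\int S_t[b\xi\zeta]\,dt+2\int R_s[d\xi\zeta]\,ds.$$

Therefore

$$\mathcal E_n-8\mathcal E_{n+1}\ge\int S_t[\Phi_t]\,dt+\int R_s[\Psi_s]\,ds, \tag{22}$$

where

$$\Phi_t=b\big(\tfrac12(d-tb)^2+4t(1-t)b^2+2\xi\zeta\big),\qquad\Psi_s=\tfrac12(1+s)^2d^3-4sd^2b+2d\xi\zeta.$$

We regard these as polynomials in $m,\xi,\zeta$.

The negative terms of $\frac12(d-tb)^2=\frac12((1-t)m+\xi-t\zeta)^2$ are $-t\xi\zeta$ and $-t(1-t)m\zeta$. They are absorbed by $2\xi\zeta$ and $4t(1-t)b^2$. So $\Phi_t$ has nonnegative coefficients, and we may replace $S_t$ by $R_0$ in (22).

Next let $\Pi_s=\int_0^1\Phi_t\,dt+\int_0^s\Psi_t\,dt$. Then

$$6\Pi_s=(3s+3s^2+s^3)d^3+(3-12s^2)d^2b-3db^2+5b^3+12(b+sd)\xi\zeta.$$

Substituting for $d$ and $b$, we find

$$\begin{aligned}6\Pi_s={}&(1-s)(5+8s-s^2)\,m^3+3(1-s)(1+4s-s^2)\,m^2\xi+12(1-s^2)\,m^2\zeta\\&+3(1+3s-s^2+s^3)\,m\xi^2+12(1-s)(1+2s)\,m\xi\zeta+12\,m\zeta^2\\&+(3s+3s^2+s^3)\,\xi^3+(3+12s-12s^2)\,\xi^2\zeta+9\,\xi\zeta^2+5\,\zeta^3.\end{aligned} \tag{23}$$

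All ten coefficients are nonnegative on $[0,1]$.

Let $\omega$ be one of the ten monomials, $c(s)$ its coefficient in $\Pi_s$, and $\rho(s)=R_s[\omega]$. The function $\rho$ is continuous, nonnegative and nonincreasing. After $S_t$ has been replaced by $R_0$, the contribution of $\omega$ to (22) is

$$\rho(0)c(0)+\int\rho\,c'\,ds=\rho(1)c(1)-\int c\,d\rho\ge0.$$

Summation over $\omega$ proves the lemma. □

**Lemma 4.** *For all $n\ge0$ we have $\frac12\delta_n\le\mathcal E_n\le\frac23\delta_n$.*

*Proof.* Taylor's formula at $r_n$ and (16) give $J(r_n)-J(r_{n+1})\ge\frac12\delta_n$. Since $\mathcal E_{n+1}\ge0$, the first inequality follows.

Let $\chi(s)=J(r^*-se_n)-J(r^*)$. Then $\chi(0)=\chi'(0)=0$, and $\chi'''$ is nonincreasing. Hence

$$4\chi'(1)-\chi''(1)-6\chi(1)=\int_0^1(2s-3s^2)\chi'''(s)\,ds\ge\chi'''(\tfrac23)\int_0^1(2s-3s^2)\,ds=0.$$

With $H=H_{r_n}$, (16) and (17) now give

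$$6\mathcal E_n\le4H(d_n,e_n)-H(e_n,e_n)=4\delta_n-H(e_n-2d_n,e_n-2d_n)\le4\delta_n.\qquad\square$$

We come to the main result.

**Theorem 1.** *Let $M$ be a symmetric majorant on $[0,p]$ satisfying (8), and put $\eta=\|M(0)\|_{\mathcal A}$. Then sequence (9) increases to the smallest fixed point $r^*$ of $M$ in $[0,p]$, and for all $n\ge0$*

$$\mathcal E_{n+1}\le\tfrac18\mathcal E_n,\qquad\tfrac12\delta_n\le\mathcal E_n\le\tfrac23\delta_n, \tag{24}$$

$$\|r^*-r_n\|_{\mathcal A}\le\sqrt8\cdot2^{-3n/4}h^{2^n-1}\eta. \tag{25}$$

*If $M$ is pointwise, then*

$$\|r^*-r_n\|_{\mathcal A}\le2^{1-n}h^{2^n-1}\eta. \tag{26}$$

*Assume in addition that $X$ has a convergence structure, that $F$ is a $C^1$ operator from an open set containing $U(p)$ into $X$, and that*

$$F'(0)=I,\qquad-F(0)\prec M(0), \tag{27}$$

$$F'(x)-F'(x+y)\prec M'(r+s)-M'(r)\quad\text{whenever }x\prec r,\ y\prec s,\ r+s\le p. \tag{28}$$

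*Then sequence (1) is well defined and converges to a zero $x^*\in U(r^*)$ of $F$, and*

$$x^*-x_n\prec r^*-r_n\quad(n\ge0). \tag{29}$$

*Proof.* Estimates (24) are Lemmas 3 and 4. Since $\delta_0=\eta^2$, they give $\mathcal E_n\le\frac23\,8^{-n}\eta^2$.

Put $u=r^*$, $e=e_n$ and $T=\int_0^1T_{(1-s)u}\,ds$. Then $\langle N'(u)y,z\rangle=T[uyz]$, so

$$\|e\|_{\mathcal A}^2=Q(e)+T[ue^2]. \tag{30}$$

We have $u-se\ge(1-s)u$, and both $(1-s)^2$ and $T_{(1-s)u}[e^3]$ are nonincreasing in $s$. Chebyshev's integral inequality therefore gives

$$\mathcal E_n=\tfrac12Q(e)+\tfrac12\int_0^1(1-s)^2T_{u-se}[e^3]\,ds\ge\tfrac12Q(e)+\tfrac16T[e^3].$$

Using this for the indices $n$ and $0$, we obtain

$$3Q(e)+T[e^3]\le4\cdot8^{-n}\eta^2,\qquad3Q(u)+T[u^3]\le4\eta^2. \tag{31}$$

All terms on the left are nonnegative.

Let $M$ be pointwise. The inequality of the means gives $ue^2\le\frac23\,2^ne^3+\frac13\,4^{-n}u^3$ almost everywhere. By (30) and (31),

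$$\|e\|_{\mathcal A}^2\le\big(\tfrac83+\tfrac43\big)4^{-n}\eta^2=4^{1-n}\eta^2. \tag{32}$$

In the general case put $\theta=8^{-n/2}$ and $z=e-\theta u$. We have

$$\theta u\le e+z^-,\qquad e\le\theta u+z^+,\qquad e\le u,\qquad z^-\le\theta u.$$

Hence

$$\theta T[ue^2]\le T[e^3]+T[z^-e^2]\le T[e^3]+T[uz^+z^-]+\theta^2T[u^3].$$

By (17) with $r=0$, and since $Q(e+\theta u)\ge0$,

$$T[uz^+z^-]\le\tfrac14Q(z)\le\tfrac12Q(e)+\tfrac12\theta^2Q(u).$$

Now (30) and (31) give $\theta\|e\|_{\mathcal A}^2\le8\theta^2\eta^2$, that is,

$$\|e\|_{\mathcal A}^2\le8\cdot2^{-3n/2}\eta^2. \tag{33}$$

This proves (25) and (26) if $h=1$. If $h<1$, apply (32) and (33) with $\tau g$ in place of $g$, where $1<\tau<1/h$. This replaces $\eta$ by $\tau\eta$. Then use (11) and let $\tau\to1/h$.

The last assertion follows by the usual majorant argument [8], [9]. Suppose that $x_n\prec r_n$ and $-F(x_n)\prec M(r_n)-r_n$, as is true for $n=0$. By (28), $I-F'(x_n)\prec M'(r_n)$. So the series in (1) is majorized termwise by the series in (9), and it converges to some $c_n\prec d_n$. Since $E$ is a closed convex cone,

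$$\begin{aligned}-F(x_{n+1})&=\int_0^1(F'(x_n)-F'(x_n+sc_n))c_n\,ds\\&\prec\int_0^1(M'(r_n+sd_n)-M'(r_n))d_n\,ds=M(r_{n+1})-r_{n+1}.\end{aligned}$$

This closes the induction. Thus $x_j-x_n\prec r_j-r_n$ for $j\ge n$, and $F(x_n)\to0$. Letting $j\to\infty$, we obtain $x^*$ and (29). □

**Remark 1.** (a) Let $V=\mathbf R$ and $M(r)=\eta+\frac12\ell r^2$, with $0<2\ell\eta\le1$. Then (8) holds with $p=1/\ell$ and $h=2\ell\eta$, and (26), (29) give (2). For $h=1$ we have $e_n=2^{1-n}\eta$, $\mathcal E_n=\ell e_n^3/6$ and $\delta_n=\ell e_n^3/4$. So equality holds in (26) and in both upper bounds of (24), for every $n$.

(b) For $h=1$ the inequality in (8) is $M(p)\le p$, which every nonnegative fixed point satisfies. For regular cones, therefore, the restriction on the size of the data is just the solvability of the majorant equation.

(c) The number $\delta_n$ is known once the step has been computed. By (24) it determines the error in energy within a factor $4/3$, and it satisfies $\delta_{n+1}\le\delta_n/6$.

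(d) No symmetry or monotonicity is required of $F$ itself (see Example 2).

## 3. Monotone Convergence

Consider first the system

$$Bu=\varphi(u),\qquad\varphi(u)=(f_1(u_1),\dots,f_k(u_k)), \tag{34}$$

where $B$ is symmetric with nonpositive off-diagonal entries and the $f_i$ are convex $C^2$ functions. Assume that there are vectors $u^0\le\bar u$ with

$$Bu^0\le\varphi(u^0),\qquad B\bar u\ge\varphi(\bar u),\qquad A=B-\varphi'(u^0)\text{ positive definite}. \tag{35}$$

Put $\|z\|_A^2=z^TAz$.

**Theorem 2.** *Under (35), the Newton iterates $u^n$ for (34) are well defined and increase to the smallest solution $u^*$ in $[u^0,\bar u]$. If each $f_i''$ is nondecreasing, then*

$$\|u^*-u^n\|_A\le2^{1-n}\|u^1-u^0\|_A\quad(n\ge0). \tag{36}$$

*Proof.* Take $V=W=\mathbf R^k$, $\mathcal A(y,z)=y^TAz$ and $K=A^{-1}$, which is nonnegative because $A$ is a Stieltjes matrix. Set

$$g=\varphi(u^0)-Bu^0,\quad N(r)=\varphi(u^0+r)-\varphi(u^0)-\varphi'(u^0)r,\quad p=\bar u-u^0.$$

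Then (8) holds with $h=1$. In this case the proofs of Lemmas 1 and 2 use only the part $N''\ge0$ of (7). The vectors $u^n=u^0+r_n$ satisfy the Newton equations $A_nd_n=y_n$, where $A_n=B-\varphi'(u^n)$.

We check by induction that $A_n$ is positive definite, working on each irreducible block of $B$. If $y_{n+1}$ vanishes on the block, then $A_{n+1}=A_n$ there, by (12). Otherwise, pairing $A_{n+1}d_{n+1}=y_{n+1}$ with the positive Perron eigenvector of the block shows that its least eigenvalue is positive.

Estimate (36) is (26). □

For discretizations of this type, the factor in (36) is the same on every mesh, including at a turning point. We can also say exactly which nonlinearities admit some bound of this form.

**Proposition 1.** *Let $f\in C^2[0,\infty)$ be strictly convex. The following are equivalent.*

*(i) There are $c>0$ and $q\in(0,1)$ such that $\|u^*-u^n\|_A\le cq^n\|u^1-u^0\|_A$ for all $n$ and all systems (34), (35), of any dimension, with $u^0\ge0$ and $f_i=a_if+b_i$, $a_i\ge0$, $b_i\in\mathbf R$.*

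*(ii) There is $\beta>1$ such that*

$$(f'(t)-f'(s))(t-s)\le\beta\,[f(s)-f(t)+f'(t)(t-s)]\qquad(0\le s\le t). \tag{37}$$

*Proof.* Assume (i) and let $s<t$. The scalar equation $f'(t)u=f(u)+tf'(t)-f(t)$ has the unique solution $t$. With $u^0=s$ and $n=0$, (i) gives (37) for every $\beta\ge c$.

Assume (ii). Let $\eta=\|u^1-u^0\|_A$ and $\psi_i(t)=f_i(u_i^*-t)-f_i(u_i^*)+tf_i'(u_i^*)$. Then $\psi_i\le t\psi_i'\le\beta\psi_i$. Identify $Q$ with its matrix, and write $\psi'$ for the diagonal Jacobian of $\psi=(\psi_i)$. The residual at $u^n$ is $Qe_n+\psi(e_n)$, so

$$(Q+\psi'(e_n))e_{n+1}=\psi'(e_n)e_n-\psi(e_n)\le(1-1/\beta)\psi'(e_n)e_n.$$

Put $\gamma_n=Q(e_n)+e_n^T\psi'(e_n)e_n$. Pair the last inequality with $e_{n+1}$, and use Lemma 2, the Cauchy–Schwarz inequality and $\psi'(e_{n+1})\le\psi'(e_n)$. This gives $\gamma_{n+1}\le(1-1/\beta)^2\gamma_n$. Also

$$\gamma_0=\|e_0\|_A^2\le\beta e_0^T(Qe_0+\psi(e_0))=\beta e_0^TAd_0,$$

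so $\gamma_0\le\beta^2\eta^2$.

Let $0<\theta\le1$. Since $\psi_i(t)/t^\beta$ is nonincreasing, we have $\psi_i'(t_0)\le\beta\theta^{1-\beta}\psi_i'(t)$ for $\theta t_0\le t\le t_0$. Separating the components in which $e_n\le\theta e_0$ from the others, we get

$$\|e_n\|_A^2=Q(e_n)+e_n^T\psi'(e_0)e_n\le\theta^2\gamma_0+\beta\theta^{1-\beta}\gamma_n.$$

Choose $q=(1-1/\beta)^{2/(\beta+1)}$ and $\theta=q^n$. Then (i) holds with $c=\beta\sqrt{1+\beta}$. □

We turn to a problem in which the limit may leave the space $V$. Let $\Omega\subset\mathbf R^k$ be any bounded domain, with first Dirichlet eigenvalue $\lambda_1$. Consider

$$-\Delta u=\lambda f(u),\qquad u\in H_0^1(\Omega). \tag{38}$$

Let $\lambda^*$ be the supremum of the $\lambda$ for which a bounded nonnegative solution exists. For $\lambda<\lambda^*$, let $u_\lambda$ be the minimal such solution. The *extremal solution* is $u_{\lambda^*}=\lim_{\lambda\uparrow\lambda^*}u_\lambda$ (see [4]). Newton's method is

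$$u_0=0,\qquad-\Delta u_{n+1}=\lambda f(u_n)+\lambda f'(u_n)(u_{n+1}-u_n). \tag{39}$$

**Theorem 3.** *Let $f\in C^2[0,\infty)$ satisfy $f(0)>0$, $f'(0)\ge0$ and $f''(0)>0$, with $f''$ nondecreasing. For every $\lambda\in(0,\lambda^*]$, the iterates (39) are uniquely defined in $H_0^1\cap L^\infty$ and increase to $u_\lambda$. Moreover*

$$\|\nabla(u_\lambda-u_n)\|_{L^2}\le\Big(\frac{2\lambda_1|\Omega|f(0)}{f''(0)}\Big)^{1/2}2^{-n}\Big(\frac\lambda{\lambda^*}\Big)^{2^n}\quad(n\ge0). \tag{40}$$

*Proof.* We use some standard linear facts. The operator $G=(-\Delta)^{-1}$ maps $L^\infty$ into $W=H_0^1\cap L^\infty$ and preserves strict positivity almost everywhere. Some power of $G$ maps $L^2$ into $L^\infty$. Consequently, for $0\le q\in L^\infty$, the eigenfunctions of $-\Delta-q$ are bounded. If its first eigenvalue is positive, its inverse $\sum_j(Gq)^jG$ is positive and bounded on $L^\infty$ and depends continuously on $q$.

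The contraction principle gives $\lambda^*>0$. Put $\gamma=(2f(0)f''(0))^{1/2}$, so that $f(t)\ge(f'(0)+\gamma)t$. Testing (38) with the first eigenfunction gives $\lambda^*(f'(0)+\gamma)\le\lambda_1$. Hence for $\lambda\le\lambda^*$

$$\mathcal A(z,z):=\int\big(|\nabla z|^2-\lambda f'(0)z^2\big)\ge\kappa\int|\nabla z|^2,\qquad\kappa=\gamma\lambda^*/\lambda_1. \tag{41}$$

Let $\lambda<\lambda^*$, and let $p$ be a bounded nonnegative solution for a parameter $\lambda'>\lambda$. Extend $f$ to a $C^2$ function on $\mathbf R$, and take

$$V=L^\infty,\quad K=(-\Delta-\lambda f'(0))^{-1},\quad g=\lambda f(0),\quad N(r)=\lambda(f(r)-f(0)-f'(0)r).$$

This is a pointwise symmetric majorant, and (8) holds with $h=\lambda/\lambda'$. The sequence $r_n$ solves (39), and $r^*=u_\lambda$. By (41),

$$\eta^2=\lambda f(0)\int r_1\le\lambda f(0)\Big(\frac{|\Omega|}{\kappa\lambda_1}\Big)^{1/2}\eta.$$

Insert this in (26), use (41) once more, and let $\lambda'\to\lambda^*$. We obtain (40) for $r_n$ when $\lambda<\lambda^*$.

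Next we show that (39) is uniquely solvable for all $\lambda\le\lambda^*$. Suppose that the $n$th iterate $u_n^\lambda$ is uniquely defined for these $\lambda$. Suppose also that it and its residual $y_n^\lambda=\Delta u_n^\lambda+\lambda f(u_n^\lambda)$ are continuous functions of $\lambda$ with values in $L^\infty$, and that $y_n^\lambda>0$ almost everywhere. All of this holds for $n=0$.

Fix $\nu\in(0,\lambda^*]$, and let $\phi$ be a first eigenfunction of $-\Delta-\nu f'(u_n^\nu)$. Since $\Delta\phi$ is bounded, $|\phi|\le c\,G1$. For $\lambda<\nu$ we have $u_\lambda\ge\lambda f(0)G1$ and $u_\lambda\ge u_n^\lambda+Gy_n^\lambda$. So Lemma 2 applies to $\phi$ and gives

$$\int|\nabla\phi|^2\ge\lambda\int f'(u_\lambda)\phi^2\ge\lambda\int\big(f'(u_n^\lambda)+f''(0)Gy_n^\lambda\big)\phi^2.$$

Letting $\lambda\uparrow\nu$, we see that the eigenvalue of $\phi$ is positive. The next correction $d_n^\nu$ is therefore unique, bounded, positive and continuous in $\nu$. Also $y_{n+1}^\nu\ge\frac\nu2f''(0)(d_n^\nu)^2>0$. This closes the induction.

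Each $u_n^\lambda=G(\lambda f(u_n^\lambda)-y_n^\lambda)$ is continuous in $\lambda$ with values in $H_0^1$. By (40), these functions form a uniformly Cauchy sequence on $(0,\lambda^*)$, and hence on $(0,\lambda^*]$. Their limit is continuous, so its value at $\lambda^*$ is the extremal solution. Estimate (40) extends to $\lambda^*$ by continuity. □

**Remark 2.** Theorem 3 covers $e^u$ and $(1+u)^q$ with $q\ge2$. We do not know whether a uniform geometric rate holds in (38) for every convex superlinear $f$.

We close with four examples. The first two are applications, and the last two show the limits of Theorem 1.

**Example 1.** Let $\Omega$ be the unit ball in $\mathbf R^k$, $k\ge10$, and let $f(u)=e^u$. Then $\lambda^*=2(k-2)$ and $u_{\lambda^*}=-2\log|x|$ (see [7], [4]). At $\lambda^*$ the iterates diverge in $L^\infty$, so no convergence theorem in that space can apply. Nevertheless (40) gives

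$$\|\nabla(u_{\lambda^*}-u_n)\|_{L^2}\le(2\lambda_1|\Omega|)^{1/2}2^{-n}.$$

**Example 2.** Consider $-\Delta u=\lambda ae^u$ with zero boundary values, where $a$ is a measurable complex function with $|a|\le1$. Let $0<\lambda<\lambda^*$, with $\lambda^*$ taken for $a=1$. Put $X=L^\infty(\Omega;\mathbf C)$, let $x\prec r$ mean $|x|\le r$, and set

$$F(u)=u-\lambda(-\Delta-\lambda a)^{-1}\big(a(e^u-u)\big).$$

Comparison of Neumann series and of exponential series gives (27) and (28) for the majorant in the proof of Theorem 3. Hence Newton's method converges, and

$$\|x^*-x_n\|_{L^2}\le(2|\Omega|)^{1/2}\,2^{-n}(\lambda/\lambda^*)^{2^n}.$$

**Example 3.** The exponent $3/4$ in (25) cannot be improved, even in $\mathbf R^3$. Fix $n$ and put $\varepsilon=2^{-n/2}$. Let $\mathcal A$ have the matrix

$$A=\operatorname{diag}(\varepsilon^3+\varepsilon^4+2\varepsilon^6,\ 1,\ 2+\varepsilon^2),$$

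and take $K=A^{-1}$ and $N=\nabla P$, where

$$P(x,y,z)=\tfrac12\varepsilon^3x^2y+\tfrac12\varepsilon^4x^2z+\tfrac13z^3.$$

Let $p=(1,1,1)$ and

$$g=Ap-N(p)=\big(2\varepsilon^6,\ 1-\tfrac12\varepsilon^3,\ 1+\varepsilon^2-\tfrac12\varepsilon^4\big).$$

Then (8) holds with $h=1$, and $\eta^2\le\langle g,p\rangle\le5$.

For $e=(a,b,c)$ we have $H_p(e,e)=(b-\varepsilon^3a)^2+\varepsilon^2(c-\varepsilon^2a)^2$. If $p-e$ is a fixed point and $e\ge0$, then $H_p(e,e)+3P(e)=0$, which forces $e=0$. Thus $r^*=p$.

Write $e_j=(a_j,b_j,c_j)$. The third row of the Newton equation $(A-N'(r_j))e_{j+1}=N(e_j)$ gives $(\varepsilon^2+2c_j)c_{j+1}\ge c_j^2$. Equivalently,

$$1+\varepsilon^2/c_{j+1}\le(1+\varepsilon^2/c_j)^2.$$

So $1+\varepsilon^2/c_n\le(1+\varepsilon^2)^{2^n}\le3$, and $c_n\ge\varepsilon^2/2$.

The first row of $r_n\le M(r_n)$ gives $(1-a_n)(\varepsilon^4c_n+2\varepsilon^6)\le2\varepsilon^6$, whence $a_n\ge1/5$. Therefore

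$$\|r^*-r_n\|_{\mathcal A}\ge\tfrac15\varepsilon^{3/2}\ge\tfrac1{12}\,2^{-3n/4}\eta.$$

**Example 4.** (a) On Euclidean $\mathbf R^k$, let $K=I$, $p=(1,\dots,1)$ and

$$M(t_1,\dots,t_k)=(1,t_1^2,\dots,t_{k-1}^2).$$

All hypotheses on $M$ hold with $h=1$, except the symmetry of $N'$. For $n\le k$, the iterate $r_n$ consists of $n$ ones followed by zeros. Hence $\|r^*-r_n\|/\eta=\sqrt{k-n}$.

(b) On $\mathbf R$, let $p=1$ and $M(r)=r+(1-r)^k/k$ with $k\ge3$. All hypotheses on $M$ hold with $h=1$, except that $N''\ge0$ is decreasing. Here $(r^*-r_n)/\eta=k(1-1/k)^n$.

In both cases the ratio tends to infinity with $k$ for each fixed $n$. So if either hypothesis is omitted, there is no error bound in terms of $n$ and $\eta$ alone.
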